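# GENERIC ERROR BOUNDS FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH IDENTICAL PLAYERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider generalized Nash equilibrium problems in which $N$ identical players with smooth costs share $m$ linear resource constraints. Each player controls its use of the resources and $l\ge1$ private variables. After almost every canonical perturbation, the Karush–Kuhn–Tucker system satisfies a Lipschitzian error bound at all its solutions, but such perturbations make the players different. We ask whether the bound remains generic when the players must stay identical, and prove that it does if and only if $N\le3$. For $N\ge4$ it fails on an open set of games, at solutions with strict complementarity and positive definite Hessians for all players. For $m=l=1$, the best Hölder exponent valid at all solutions of a generic game is exactly $1/\lfloor\sqrt N\rfloor$. For $l=1$ and any $m$, we find the exact exponent, of order $N^{-1/(m+1)}$, for solutions at which every resource has a positive multiplier for some player. For arbitrary $l$ and $N\ge4$, the exponent $1/(N-2)$ is generically valid, and it is sharp for $N=4$. The same exponents govern stability under canonical perturbations that break the symmetry, whereas symmetric ones generically have a Lipschitzian effect.

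## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) in which player $j=1,\dots,N$ chooses $x^j=(y^j,z^j)\in\mathbb R^m\times\mathbb R^l=\mathbb R^n$ to solve

$$
\text{minimize}_{x^j}\quad f_j(x)=f(x^j;x^{-j})\qquad\text{subject to}\quad y^1+\dots+y^N\le b. \tag{1.1}
$$

Here $N\ge2$ and $m,l\ge1$. The function $f$ is of class $C^\infty$ and is invariant under permutations of the rivals' strategies $x^{-j}$. We call $(f,b)$ a *symmetric game*. Any shared constraint $\sum_jGx^j\le b$, with $G$ of full row rank $m<n$, takes this form after a linear change of variables. For background on GNEP, see [9].

Put $F_j=\partial f_j/\partial x^j$ and $s(x)=b-\sum_jy^j$. The Karush–Kuhn–Tucker (KKT) system, in the variables $u=(x,\mu^1,\dots,\mu^N)$, is

$$
F_j(x)+(\mu^j,0)=0,\quad \mu^j\ge0,\quad s(x)\ge0,\quad\langle\mu^j,s(x)\rangle=0,\qquad j=1,\dots,N. \tag{1.2}
$$

Let $\bar U$ be its solution set and $\Phi(u)=\big(F_j(x)+(\mu^j,0),\ \min\{\mu^j,s(x)\}\big)_{j=1}^N$ its natural residual. The *error bound with exponent $\gamma$* holds at $\bar u\in\bar U$ if

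$$
\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|^\gamma)\quad\text{as }u\to\bar u. \tag{1.3}
$$

The Lipschitzian case $\gamma=1$ underlies the local theory of Newton-type methods for GNEP [7, 8, 10, 13]. For a solution $\bar u$, define $A=\{i\mid s_i(\bar x)=0\}$ and $A_+^j=\{i\mid\bar\mu_i^j>0\}$. We say that the *rank condition* holds at $\bar u$ if the mapping

$$
u\mapsto\Big(\big(F_j(x)+(\mu^j,0)\big)_j,\ \ s_A(x),\ \ (\mu^j_i)_{j,\ i\notin A_+^j}\Big) \tag{1.4}
$$

has a surjective derivative there. This is the full row rank assumption of Izmailov and Solodov [13, Theorem 3.1], written for $N$ players. It gives linear independence of the active constraints on every branch of (1.2), once duplicates are removed. Hence it gives (1.3) with $\gamma=1$, by [13, Lemma 2.1].

The rank condition is generic in the usual sense. Add a linear term to each player's cost and vary $b$. By Sard's theorem, applied to the finitely many choices of index sets, the condition holds at all solutions for almost all such data. Much finer genericity results for GNEP are in [6, 17]. This argument, however, perturbs each player separately, and says nothing about models whose players are identical by design. Their equilibria need not be symmetric, and they typically form continua along which some players' strategies may merge. This suggests the following question.

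*Is the Lipschitzian error bound generic among symmetric games? If not, what replaces it?*

The answer depends on the number of players. Let $\pi_d=\binom{m+1+d}{m+1}$ be the dimension of the space of polynomials of degree at most $d$ in $m+1$ variables, with $\pi_{-1}=0$. Set

$$
N_e=\pi_{e-2}+1+\Big\lceil\frac{\pi_{e-1}-1}{m}\Big\rceil,\qquad E(N,m)=\max\{e\ge1\mid N_e\le N\}. \tag{1.5}
$$

Then $N_1=1$ and $N_2=4$ for every $m$. For $m=1$ we have $N_e=e^2$, so that $E(N,1)=\lfloor\sqrt N\rfloor$. For fixed $m$ and large $N$, $E(N,m)\sim(m\cdot m!\,N)^{1/(m+1)}$.

We show that the rank condition is generic for $N\le3$. For $N\ge4$, every exponent larger than $1/E(N,m)$ fails on an open set of games. For $l=1$, the exponent $1/E(N,m)$ is generically valid at the solutions where every resource has a positive multiplier for some player, and at all solutions if also $m=1$.

The reason for the square root is as follows. When $m=l=1$, the stationarity equations in $z$ say that the $N$ strategies lie on one plane curve, whose equation depends on the strategy profile. Making this curve singular of multiplicity $e$ takes $e(e+1)/2-1$ parameters, and each player away from the singular point supplies one. The singularity has its full effect on the error bound when $e(e-1)/2+1$ players sit at it. These two numbers add up to $e^2$.

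Earlier results do not appear to address this question. The conditions in [1, 7, 8, 10, 13, 18] give Lipschitzian properties at a given solution. The general Hölderian bounds for polynomial systems [14] have exponents that depend on the degree and are exponentially small in the number of variables. Our reduction to a universal system follows the theory of equivariant general position of Bierstone [2] and Field [11]. That theory explains why singular solutions can persist under symmetry, but does not provide the exponents.

The paper is organized as follows. Section 2 contains two general tools. One transfers error bounds to generic sections, and the other is an error bound for finitely many points on a real hypersurface. Section 3 proves the generic error bounds and their sharpness. Section 4 deals with stability and Newton-type methods.

We write $P_d$ for the space of real polynomials on $\mathbb R^n$ of degree at most $d$, normed by the Euclidean norm of the coefficients, and $P_d^n$ for the vector-valued ones. Throughout, $D=2N$. A *cluster* of $(x^1,\dots,x^N)$ is a maximal set of indices $j$ for which the points $x^j$ coincide. Their common value is the *center* of the cluster. The $C^\infty$ topology is that of uniform convergence of all derivatives on compact sets.

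## 2 Two error bounds for general constraint systems

The first lemma combines known facts of stratification theory and variational analysis. Closely related statements are in [4, 12].

**Lemma 2.1** *Let $Z\subset\mathbb R^d\times\mathbb R^p$ be closed and semialgebraic, and let $Z_1,\dots,Z_r$ be semialgebraic subsets of $Z$. Let $h(u,t)\in\mathbb R^d$ be a $C^\infty$ mapping of $u\in\mathbb R^p$ and of a finite-dimensional parameter $t$, with $\partial h/\partial t$ surjective everywhere.*

*Then for almost every $t$, the mapping $\Gamma(u)=(h(u,t),u)$ has the following properties at every $\bar u\in\Gamma^{-1}(Z)$.*

*(a) If $\dim Z_i<d$, then $\Gamma(\bar u)\notin Z_i$.*

*(b) If $\Gamma(\bar u)\in Z_i$, and a smooth mapping $\Psi$ vanishes on $Z_i$ and has a surjective derivative at $\Gamma(\bar u)$, then $(\Psi\circ\Gamma)'(\bar u)$ is surjective.*

*(c) There is $C>0$ such that, for all $u$ near $\bar u$ and all small $w$,*

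$$
\operatorname{dist}\big(u,\{u'\mid\Gamma(u')+w\in Z\}\big)\le C\operatorname{dist}(\Gamma(u)+w,Z).
$$

**Proof.** Take a finite Whitney stratification of $Z$ into $C^\infty$ manifolds such that each $Z_i$ is a union of strata [3, Section 9.7]. The mapping $(u,t)\mapsto(h(u,t),u)$ is a submersion. By parametric transversality, $\Gamma$ is therefore transversal to all strata for almost every $t$. Let $S$ be the stratum through $\Gamma(\bar u)$, and $T$ its tangent space there. Then

$$
\operatorname{im}\Gamma'(\bar u)+T=\mathbb R^d\times\mathbb R^p. \tag{2.1}
$$

This forces $\dim S\ge d$, which gives (a). In (b) we have $T\subset\ker\Psi'(\Gamma(\bar u))$, so the assertion follows from (2.1).

A regular normal to $Z$ at any point is orthogonal to the stratum through that point. By Whitney's condition (a), every limiting normal to $Z$ at $\Gamma(\bar u)$ is then orthogonal to $T$. By (2.1), no nonzero limiting normal lies in $\ker(\Gamma'(\bar u))^{\mathrm T}$. This is the criterion for metric regularity of $u\mapsto\Gamma(u)-Z$ [16, Example 9.44], and (c) follows. ∎

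We next consider the system $p(x^1)=\dots=p(x^N)=0$, in which both the polynomial $p$ and the points $x^j$ are unknown. The difficulty is that a real polynomial can be small at a point without having a real zero nearby. Moreover, the sign changes needed at different points must all be produced by one perturbation.

We produce them by inverting an averaging operator. The idea recalls the classical use of the backward heat flow to make zeros real; cf. [5]. For $\eta>0$, let $(\mathcal A_\eta p)(\xi)$ be the mean of $p$ over the closed ball $B(\xi,\eta)$. The operator $\mathcal A_\eta-I$ lowers the degree. Hence $\mathcal A_\eta$ is invertible on $P_D$, and $\mathcal A_\eta^{-1}=I+O(\eta)$ as $\eta\to0$. Define the seminorm

$$
\operatorname{osc}_\eta(p,\xi)=\max_{\xi'\in B(\xi,\eta)}|p(\xi')-p(\xi)|.
$$

By scaling and equivalence of norms, there is $c_0>0$, depending only on $n$ and $D$, such that

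$$
\operatorname{osc}_\eta(p,\xi)\ge c_0\,\eta^{|\alpha|}|\partial^\alpha p(\xi)|\qquad\forall\,p\in P_D,\ \ \forall\,\alpha\ne0. \tag{2.2}
$$

**Lemma 2.2** *There is $\kappa>0$, depending only on $n$ and $D$, with the following property. If $p\in P_D$ and $|p(\xi)|\le\kappa\operatorname{osc}_\eta(p,\xi)$, then $\mathcal A_\eta^{-1}p$ has a zero in $B(\xi,\eta)$.*

**Proof.** By translation and scaling, assume that $\xi=0$ and $\eta=1$. Put $q=\mathcal A_1^{-1}p$, and let $\|q\|_1$ be the mean of $|q|$ over the unit ball. This is a norm on $P_D$, so $\operatorname{osc}_1(p,0)\le C\|q\|_1$ with $C$ independent of $p$.

If $q$ has no zero in the ball, it has constant sign there. Then $|p(0)|=\|q\|_1>0$, which contradicts the assumption when $\kappa=1/(2C)$. ∎

**Proposition 2.1** *Let $1\le E\le N$, and let $\bar p\in P_D$ vanish at $\bar x^1,\dots,\bar x^N\in\mathbb R^n$. Assume that every cluster of $\bar x$ satisfies one of the following conditions:*

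*(i) it has at most $\dim P_{E-1}$ members;*

*(ii) some derivative of $\bar p$ of order between $1$ and $E$ is nonzero at its center.*

*Then, as $(p,x)\to(\bar p,\bar x)$,*

$$
\operatorname{dist}\big((p,x),\{(p',x')\mid p'(x'^j)=0\ \ \forall j\}\big)=O\big(\max_j|p(x^j)|^{1/E}\big).
$$

**Proof.** Fix a small $\delta>0$, to be specified below. Define $\eta$ by $\max_j|p(x^j)|=\delta\eta^E$. We may assume that $0<\eta\le1$. We first modify $p$ by $O(\eta)$ so that Lemma 2.2 applies at all the points $x^j$.

Let $K$ be a cluster of $\bar x$ satisfying (i), with center $c$. Put

$$
w_K(\xi)=\prod_{j\notin K}\frac{\langle\xi-x^j,\,c-x^j\rangle}{\|c-x^j\|^2}.
$$

This polynomial has bounded coefficients, vanishes at $x^j$ for $j\notin K$, and is close to $1$ at $x^j$ for $j\in K$. Also $w_KP_{E-1}\subset P_D$. Consider the linear mapping

$$
L_K:P_{E-1}\to\mathbb R^{|K|},\qquad L_Kq=\big((w_Kq)(x^j)\big)_{j\in K}.
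$$

We distinguish two types of such clusters.

*Type I: $\|L_Kq\|_\infty>\delta\eta^{E-1}$ for every $q$ of unit norm.* Then $L_K$ is injective, and by (i) it is invertible. Choose $q_K$ with $L_Kq_K=-(p(x^j))_{j\in K}$. It satisfies $\|q_K\|\le\eta$.

*Type II: $\|L_Kq_K\|_\infty\le\delta\eta^{E-1}$ for some $q_K$ of unit norm.* For $j\in K$, the derivatives of $w_Kq$ at $x^j$ of orders $0,\dots,E-1$ determine $q\in P_{E-1}$, with uniform bounds. Thus one of these derivatives of $w_Kq_K$ has absolute value at least $c_1>0$, where $c_1$ is independent of $\delta$. If $\delta<c_1$, it is not the derivative of order zero. Hence (2.2) gives

$$
\operatorname{osc}_\eta(w_Kq_K,x^j)\ge c_0c_1\eta^{E-1},\qquad j\in K. \tag{2.3}
$$

For parameters $t_K\in[0,1]$, set

$$
p_1=p+\sum_{K\text{ of type I}}w_Kq_K+\eta\sum_{K\text{ of type II}}t_Kw_Kq_K.
$$

Then $\|p_1-p\|=O(\eta)$. Moreover, $p_1(x^j)=0$ if $j$ belongs to a cluster of type I, and $|p_1(x^j)|\le2\delta\eta^E$ for all $j$.

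Let $c_2=c_0c_1/(4N)$, and let $j$ belong to a cluster $K$ of type II. Fix all the parameters except $t_K$. By (2.3) and the triangle inequality, the values of $t_K$ for which $\operatorname{osc}_\eta(p_1,x^j)<c_2\eta^E$ form a set of diameter at most $1/(2N)$. By Fubini's theorem, the parameters that are unsuitable for at least one such $j$ have measure at most $1/2$. We can therefore choose them so that

$$
\operatorname{osc}_\eta(p_1,x^j)\ge c_2\eta^E
$$

for all $j$ in clusters of type II.

The clusters that violate (i) satisfy (ii). For their members, (2.2) gives $\operatorname{osc}_\eta(p_1,x^j)\ge c_3\eta^E$ once $(p,x)$ is close enough to $(\bar p,\bar x)$. Here $c_3>0$ is independent of $\delta$.

Now take $\delta<c_1$ with $2\delta\le\kappa\min\{c_2,c_3\}$. Then Lemma 2.2 applies to $p_1$ at every $x^j$. The polynomial $p'=\mathcal A_\eta^{-1}p_1$ has a zero $x'^j\in B(x^j,\eta)$ for every $j$, and $\|p'-p\|=O(\eta)$. ∎

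## 3 Error bounds for GNEP with identical players

We begin by expressing the symmetry in a usable form.

**Lemma 3.1** *For every symmetric game there is a $C^\infty$ mapping $x\mapsto\psi_x\in P_{N-1}^n$ such that*

$$
F_j(x)=\psi_x(x^j)\qquad\forall\,x,\ \ j=1,\dots,N.
$$

*This mapping can be chosen in any prescribed $C^\infty$ neighborhood of zero, provided $f$ lies in a suitable $C^\infty$ neighborhood of zero.*

**Proof.** The mapping $F=(F_1,\dots,F_N)$ is equivariant, i.e., it commutes with permutations of the players. Consider first a polynomial equivariant mapping. Its first component is symmetric in $x^2,\dots,x^N$. It is therefore a polynomial in $x^1$ and in the power sums

$$
\sum_{j\ge2}(x^j)^\alpha=\sum_{j\ge1}(x^j)^\alpha-(x^1)^\alpha.
$$

So it is a polynomial in $x^1$ whose coefficients are symmetric in all the players.

For a linear form $\ell$, the identity $\prod_j(\ell(x^1)-\ell(x^j))=0$ expresses $\ell(x^1)^N$ through lower powers with symmetric coefficients. The powers $\ell^N$ span all forms of degree $N$, so the degree in $x^1$ can be reduced to $N-1$. Thus the mappings $x\mapsto(q(x^1),\dots,q(x^N))$, $q\in P_{N-1}^n$, generate the polynomial equivariants over the polynomial invariants.

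Poénaru's theorem [15] states that, for a linear action of a compact group, such generators also generate the $C^\infty$ equivariants over the $C^\infty$ invariants. This proves the first assertion. The correspondence $\psi\mapsto F$, restricted to invariant $\psi$, is thus a continuous linear surjection of Fréchet spaces. The second assertion follows from the open mapping theorem. ∎

Genericity will refer to the symmetric games with costs

$$
f_j(x)+B_0(x^j)+\big\langle B(x^j),\,x^1+\dots+x^N\big\rangle,\qquad B_0\in P_D,\quad B\in P_D^n. \tag{3.1}
$$

**Theorem 3.1** *Let $f$ be any symmetric $C^\infty$ cost function. For almost all $(B_0,B,b)$, the following assertions hold at every solution $\bar u$ of the KKT system of the game with costs (3.1) and capacities $b$.*

*(a) Suppose that the strategies $\bar x^j$ are pairwise distinct, or that they take at most two values, or that all multipliers vanish. Then the rank condition holds, and so does (1.3) with $\gamma=1$. In particular, this is the case at all solutions if $N\le3$.*

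*(b) If $N\ge4$, then (1.3) holds with $\gamma=1/(N-2)$.*

*(c) If $l=1$ and every resource has a positive multiplier for some player, then (1.3) holds with $\gamma=1/E(N,m)$.*

*In particular, if $m=l=1$, then (1.3) holds at all solutions with $\gamma=1/\lfloor\sqrt N\rfloor$.*

**Proof.** *Reduction to a universal system.* Let $Z$ be the closed semialgebraic set of all $(\psi,b,u)$, $\psi\in P_D^n$, that satisfy (1.2) with $F_j(x)$ replaced by $\psi(x^j)$. Put $d=\dim P_D^n+m$. For $t=(B_0,B,b)$ and $X=\sum_jx^j$, define

$$
h(u,t)=\big(\psi_x+\nabla B_0+(B')^{\mathrm T}X+B,\ \ b\big)\in P_D^n\times\mathbb R^m.
$$

The derivative $\partial h/\partial t$ is surjective. Indeed, for fixed $x$ and any $B$, the choice $B_0=-\langle B,X\rangle$ changes the first component by exactly $B$.

With $\Gamma$ as in Lemma 2.1, the solution set of the perturbed game is $\Gamma^{-1}(Z)$. Its residual at $u$ equals the residual of the universal system at $\Gamma(u)$.

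We apply Lemma 2.1 with the following finitely many subsets of $Z$: those on which the index sets $A$, $A_+^j$ are constant, and the exceptional sets described below. By Lemma 2.1(c) with $w=0$, an error bound for $Z$ at $\Gamma(\bar u)$ implies the same error bound for the game at $\bar u$.

At points of $Z$, the members of a cluster have equal multipliers. Let $r_K$ be the number of positive multipliers of each member of the cluster $K$, and let $\nu$ be the number of clusters. We shall use that the derivatives of orders $0,\dots,N$ at one center and the values at the other centers are linearly independent functionals on $P_D$.

*Proof of (a).* Call a cluster $K$ with center $c$ *singular* if it has at least two members and the following matrix does not have full row rank: take $\psi'(c)$ and delete the $r_K$ rows corresponding to the positive multipliers. Matrices of size $(n-r_K)\times n$ with deficient row rank form a set of codimension $r_K+1$.

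Fix the index sets and the partition into clusters, and consider the points of $Z$ at which a given cluster $K$ is singular. They are parametrized by the $\nu$ centers, the positive multipliers, the $m-|A|$ positive slacks, and $\psi$. The polynomial $\psi$ is subject to $\nu n+r_K+1$ conditions. Hence this set has dimension at most

$$
d+\sum_{K'\ne K}r_{K'}-|A|-1.
$$

This is less than $d$ if $\nu\le2$, since $r_{K'}\le|A|$. It is also less than $d$ if all multipliers vanish. By Lemma 2.1(a), $\Gamma(\bar u)$ has no singular cluster in these two cases. It trivially has none if the strategies are pairwise distinct.

Let $\Psi$ be the mapping (1.4) for the universal system, regarded as a function of $(\psi,b,u)$. In the absence of singular clusters its derivative is surjective, as the linearized equations can be solved in the following order.

1. The last block is solved by the multipliers $\mu_i^j$, $i\notin A_+^j$.
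2. The equations of the players forming one-member clusters are solved by varying $\psi$.
3. The equations of each remaining player are solved by varying its own $x^j$ and its positive multipliers.
4. The block $s_A$ is solved by varying $b$.

Lemma 2.1(b) now gives the rank condition.

*Proof of (b).* By (a), we may assume that $\nu\ge3$. Then every cluster has at most $k=N-2$ members. Take $(\psi,b,u)$ near $\Gamma(\bar u)$, with residual $r>0$ in the $\infty$-norm. Put $\eta=r^{1/k}$ and $s=b-\sum_jy^j$. Define

$$
(\tilde s_i,\tilde\mu_i^j)=
\begin{cases}
(s_i,\,0)&\text{if }s_i>r,\\
(0,\,\max\{0,\mu_i^j\})&\text{otherwise.}
\end{cases} \tag{3.2}
$$

These vectors are nonnegative and complementary. Each of their components differs from the corresponding component of $(s,\mu^j)$ by at most $r$.

Choose a maximal set $R$ of players whose strategies are at mutual distances at least $\eta$. Assign to each player $j$ a player $\rho(j)\in R$ with $\|x^j-x^{\rho(j)}\|<\eta$. Set

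$$
x'^j=x^{\rho(j)},\qquad\mu'^j=\tilde\mu^{\rho(j)},\qquad b'=\sum_jy'^j+\tilde s.
$$

Since $(\mu^j,0)=-\psi(x^j)+O(r)$, all these changes are $O(\eta)$.

It remains to remove the errors $\psi(x^j)+(\tilde\mu^j,0)=O(r)$, $j\in R$. We do so by interpolation with the polynomials

$$
\prod_{j'\in R\setminus\{j\}}\frac{\langle\xi-x^{j'},\,x^j-x^{j'}\rangle}{\|x^j-x^{j'}\|^2},\qquad j\in R.
$$

In each product, at most $k-1$ factors have norm $O(1/\eta)$, and the others are bounded. Hence $\psi$ changes by $O(r\eta^{1-k})=O(\eta)$. We have reached a point of $Z$ at distance $O(r^{1/k})$.

*Proof of (c).* Here $n=m+1$. Write $\psi=(\psi^y,\psi^z)$ and $E=E(N,m)\le N$. Consider the points of $Z$ with the following properties: all constraints are active, some cluster has more than $\pi_{E-1}$ members, and all derivatives of $\psi^z$ of orders $0,\dots,E$ vanish at its center.

At such points $\nu-1\le N-\pi_{E-1}-1$. Since $N<N_{E+1}$, it follows that $(\nu-1)m<\pi_E-1$. For a fixed partition, these points are parametrized by the centers and by $\psi$, subject to $\pi_E+\nu-1$ independent linear conditions. Their dimension is therefore at most

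$$
\nu(m+1)+\dim P_D^n-(\pi_E+\nu-1)=d+(\nu-1)m+1-\pi_E<d.
$$

By Lemma 2.1(a), $\Gamma(\bar u)$ is not such a point. Thus its component $\psi^z$ satisfies the assumptions of Proposition 2.1.

Take $(\psi,b,u)$ near $\Gamma(\bar u)$, with residual $r$, and put $\eta=r^{1/E}$. Every resource has a multiplier bounded away from zero, so $b-\sum_jy^j=O(r)$. Also, $\mu^j=-\psi^y(x^j)+O(r)$, and all components of $\mu^j$ are at least $-r$.

Proposition 2.1 provides $(\psi'^z,x')$ within $O(\eta)$ of $(\psi^z,x)$ such that $\psi'^z(x'^j)=0$ for all $j$. Set

$$
\psi'^y=\psi^y-C\eta\,(1,\dots,1),\qquad\mu'^j=-\psi'^y(x'^j),\qquad b'=\sum_jy'^j.
$$

For a large enough constant $C$ we have $\mu'^j\ge0$. We have thus found a point of $Z$ at distance $O(\eta)$, which proves (c).

Finally, if $m=l=1$, every solution is covered either by (c) or by the last case of (a). ∎

The next theorem shows that the loss in the exponent cannot be removed by small symmetric perturbations.

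**Theorem 3.2** *Let $m,l\ge1$, $e\ge2$ and $N\ge N_e$. There is a symmetric game $(\bar f,\bar b)$, with each $\bar f_j$ strongly convex in $x^j$, such that every symmetric game $(f,b)$ in some $C^\infty$ neighborhood of it has a solution $\bar u$ of (1.2) with the following properties.*

*All multipliers are positive at $\bar u$, and the Hessian of each $f_j$ with respect to $x^j$ is positive definite there. Moreover, there are $c>0$ and points $u(\eta)\to\bar u$, $\eta\downarrow0$, such that*

$$
\|\Phi(u(\eta))\|=O(\eta^e),\qquad\operatorname{dist}(u(\eta),\bar U)\ge c\eta. \tag{3.3}
$$

*In particular, (1.3) fails at $\bar u$ for every $\gamma>1/e$.*

**Proof.** *The game.* Put $k=\pi_{e-2}+1$. Let $\bar x^1=\dots=\bar x^k=0$. Let $\bar x^{k+1},\dots,\bar x^N$ be distinct nonzero points with $\bar z^j=0$. Set $\bar X=\sum_j\bar x^j$ and $\bar b=\sum_j\bar y^j$.

Take smooth functions $\chi_0,\chi_{k+1},\dots,\chi_N$ on $\mathbb R^n$ with disjoint compact supports, equal to $1$ near $0,\bar x^{k+1},\dots,\bar x^N$, respectively. For $\xi=(y,z)$, write $\hat\xi=(y,z_1)\in\mathbb R^{m+1}$.

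There are $\pi_{e-1}-1$ multi-indices $\alpha\in\mathbb N^{m+1}$ with $1\le|\alpha|\le e-1$. Since $N\ge N_e$, this number is at most $(N-k)m$. We can therefore assign to these multi-indices distinct pairs $(j_\alpha,i_\alpha)\in\{k+1,\dots,N\}\times\{1,\dots,m\}$. Define

$$
\tau_\alpha(x)=\sum_{j=1}^N\chi_{j_\alpha}(x^j)\big(y^j_{i_\alpha}-\bar y^{j_\alpha}_{i_\alpha}\big),
$$

$$
g_\alpha(\xi)=\chi_0(\xi)\int_0^{z_1}(y,t)^\alpha\,dt,\qquad g_0(\xi)=\tfrac12\big(\|z\|^2-\chi_0(\xi)z_1^2\big).
$$

The functions $\tau_\alpha$ are symmetric. Near $\bar x$ they equal $y^{j_\alpha}_{i_\alpha}-\bar y^{j_\alpha}_{i_\alpha}$. With $X=\sum_jx^j$, let

$$
\bar f_j(x)=\frac M2\|X-\bar X\|^2-\sum_{i=1}^my_i^j+g_0(x^j)+\sum_\alpha\tau_\alpha(x)g_\alpha(x^j).
$$

All terms except the first have bounded second derivatives. Fix $M>0$ large enough that $\bar f_j$ is strongly convex in $x^j$.

Because the supports are disjoint, $\partial\bar f_j/\partial x^j=\bar\varphi(x^j;x)$, where

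$$
\bar\varphi(\xi;x)=M(X-\bar X)-(\mathbf 1,0)+\nabla g_0(\xi)+\sum_\alpha\tau_\alpha(x)\nabla g_\alpha(\xi).
$$

Thus $\bar x$ solves (1.2), with all multipliers equal to $1$.

*Nearby games.* Let $(f,b)$ be close to $(\bar f,\bar b)$. Applying Lemma 3.1 to $f-\bar f$, we obtain $F_j(x)=\varphi(x^j;x)$, where $\varphi$ is $C^\infty$-close to $\bar\varphi$.

For $(\xi,x)$ near $(0,\bar x)$, the equations $\varphi^{z_2}=\dots=\varphi^{z_l}=0$ determine $z_2,\dots,z_l$ as smooth functions of $(\hat\xi,x)$. Substituting them into $\varphi^{z_1}$ gives a scalar function $\hat\varphi(\hat\xi;x)$. (For $l=1$, simply $\hat\varphi=\varphi^{z_1}$.) For the game $\bar f$, this function is

$$
M\sum_jz_1^j+\sum_\alpha\tau_\alpha(x)\hat\xi^\alpha. \tag{3.4}
$$

Let $v^1,\dots,v^k\in\mathbb R^{m+1}$ be the points of $\mathbb N^{m+1}$ with coordinate sum at most $e-2$, together with $(e-1,0,\dots,0)$. The first $k-1$ of them are unisolvent for polynomials of degree at most $e-2$. Hence the subspace

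$$
L(v)=\big\{(q(v^j))_{j=1}^k\ \big|\ \deg q\le e-2\big\}\subset\mathbb R^k
$$

has dimension $k-1$ and depends continuously on the points near $v=(v^1,\dots,v^k)$. The vector $((v_1^j)^{e-1})_j$ does not belong to $L(v)$, as one sees by taking the finite difference of order $e-1$ along the first axis.

For a parameter $\lambda$ and small $\eta$, we look for $x$ with $\hat x^j=\zeta+\eta v^j$, $j\le k$, that satisfies the following conditions:

1. $\varphi^{z_i}(x^j;x)=0$ for $j\le k$, $i\ge2$, and for $j>k$, $i\ge1$;
2. $\sum_jy^j=b$;
3. the Taylor polynomial of degree $e-1$ of the function $v\mapsto\hat\varphi(\zeta+v;x)$ at $0$ is $\eta\lambda v_1^{e-1}$.

The unknowns are $\zeta\in\mathbb R^{m+1}$, the $z$-coordinates appearing in condition 1, and the coordinates $y^{j_\alpha}_{i_\alpha}$. The other coordinates of $y^{k+1},\dots,y^N$ keep their values at $\bar x$. This is a square system.

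For $(\bar f,\bar b)$ and $\eta=0$, it is solved by $\bar x$. We check that its Jacobian is nonsingular there. By (3.4), the linearization of condition 3 forces the increments of all $y^{j_\alpha}_{i_\alpha}$ and of $\sum_jz_1^j$ to vanish. The linearized equations of condition 1 read

$$
\delta z_i^j+M\sum_{j'}\delta z_i^{j'}=0.
$$

They now force all increments of the $z$-coordinates to vanish. Condition 2 then does the same for the $y$-part of $\zeta$.

Consequently, for $(f,b)$ close enough to $(\bar f,\bar b)$, the system has a smooth curve of solutions $x(\eta)$, $\zeta(\eta)$ near $\bar x$. The point $x(0)$ does not depend on $\lambda$. Define $\mu^j(\eta)=-F_j^y(x(\eta))$ and $u(\eta)=(x(\eta),\mu(\eta))$. Then $\bar u=u(0)$ solves (1.2). By continuity, its multipliers are positive and the players' Hessians are positive definite.

*The estimates.* Let $H$ be the homogeneous Taylor term of degree $e$ of $\hat\varphi(\cdot\,;x(0))$ at $\zeta(0)$. Choose $\lambda$ so that

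$$
\big(\lambda(v_1^j)^{e-1}+H(v^j)\big)_{j=1}^k\notin L(v). \tag{3.5}
$$

The only components of $\Phi(u(\eta))$ that can be nonzero are $\hat\varphi(\zeta(\eta)+\eta v^j;x(\eta))$, $j\le k$. By condition 3 they are $O(\eta^e)$.

Suppose that, along a sequence $\eta\downarrow0$, there are solutions $u'$ of (1.2) with $\|x'-x(\eta)\|=o(\eta)$. Write $\hat x'^j=\zeta(\eta)+\eta v'^j$ for $j\le k$, so that $v'^j\to v^j$. We have $\hat\varphi(\hat x'^j;x')=0$.

Expand $\hat\varphi(\cdot\,;x')$ at $\zeta(\eta)$. Its coefficients of degree $e-1$ differ by $o(\eta)$ from those prescribed in condition 3. Its coefficients of degree $e$ tend to those of $H$. Dividing by $\eta^e$, we obtain

$$
0=q_\eta(v'^j)+\lambda(v_1^j)^{e-1}+H(v^j)+o(1),\qquad j\le k,
$$

where $q_\eta$ is some polynomial of degree at most $e-2$. Since $L(v')\to L(v)$, this contradicts (3.5). The second estimate in (3.3) follows. ∎

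Since $N_2=4$, the two theorems show that the Lipschitzian error bound is generic exactly when $N\le3$. They also show that the exponent in Theorem 3.1(c) is the best possible, and that the exponent for $N=4$ is exactly $1/2$ for all $m$ and $l$.

The smallest case can be seen in a polynomial game.

**Example 3.1** Let $N=4$, $m=l=1$ and $b=1$. With $Y=\sum_jy^j$ and $S=\sum_jz^j$, let

$$
f_j(x)=(Y-1)^2+\tfrac12(S-1)^2+\tfrac12y^j(z^j)^2-y^j.
$$

Consider $\bar x^1=\bar x^2=(0,0)$, $\bar x^3=(1,0)$, $\bar x^4=(0,1)$, with $\bar\mu=(1,1,1,1/2)$. This is a solution of (1.2), and all four Hessians are positive definite.

Near this solution, eliminating the multipliers leaves the equations

$$
y^jz^j=1-S,\quad j=1,\dots,4,\qquad Y=1.
$$

The last four of them determine $x^3$ and $x^4$ as smooth functions of $(x^1,x^2)$. What remains is the quadratic cone

$$
y^1z^1=y^2z^2.
$$

At $x^1=(\eta,\eta)$, $x^2=(0,0)$, the residual is $\eta^2$, while the distance to the cone is $\eta$.

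A small linear term in the cost of player 1 alone would remove the singular point. No small symmetric perturbation does. Indeed, take $\varphi^z(\xi;x)=yz+S-1$ and $e=2$. The six equations in conditions 1–3 have a nonsingular Jacobian at $\bar x$, so the proof of Theorem 3.2 applies.

**Remark 3.1** For $l\ge2$ and $N\ge5$, our results place the best generic exponent between $1/(N-2)$ and $1/E(N,m)$, and we do not know its value. The obstacle is that Lemma 2.2 produces zeros of a single real equation only.

**Remark 3.2** The failure in Theorem 3.2 is compatible with convexity of each player's problem, but not with strong monotonicity of $F$. If $F'(\bar x)$ is positive definite and strict complementarity holds, the rank condition is automatic. To see this, restrict the derivative of (1.4) to increments in which all players' multipliers for the active constraints are equal. This gives a nonsingular saddle-point matrix.

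## 4 Stability and Newton-type methods

For $\sigma=(a^1,\dots,a^N,\beta)$, let $\bar U(\sigma)$ be the solution set of (1.2) with $F_j$ replaced by $F_j-a^j$ and $b$ replaced by $b+\beta$. These are the canonical perturbations of [13]. We call $\sigma$ *symmetric* if $a^1=\dots=a^N$.

**Corollary 4.1** *Let $f$ be a symmetric $C^\infty$ cost function. For almost all $(B_0,B,b)$, the game with costs (3.1) has the following properties at every solution $\bar u$.*

*(a) If $\gamma$ is an exponent provided at $\bar u$ by Theorem 3.1, then $\operatorname{dist}(u,\bar U)=O(\|\sigma\|^\gamma)$ for small $\sigma$ and all $u\in\bar U(\sigma)$ near $\bar u$.*

*(b) For symmetric $\sigma$, this estimate holds with $\gamma=1$, whatever $N$, $m$ and $l$ are. In addition, $\operatorname{dist}(u,\bar U(\sigma))=O(\|\sigma\|)$ for small symmetric $\sigma$ and all $u\in\bar U$ near $\bar u$.*

*On the other hand, at the solutions given by Theorem 3.2, the estimate in (a) fails for every $\gamma>1/e$, even if only perturbations with $\beta=0$ are considered.*

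**Proof.** If $u\in\bar U(\sigma)$, then $\|\Phi(u)\|=O(\|\sigma\|)$. This gives (a).

A symmetric $\sigma$ translates $\Gamma$ by $w=(-a^1,\beta,0)$, where $a^1$ is regarded as a constant polynomial. Both estimates in (b) therefore follow from Lemma 2.1(c).

Finally, the point $u(\eta)$ in the proof of Theorem 3.2 belongs to $\bar U(\sigma)$, where $a^j=F_j(x(\eta))+(\mu^j(\eta),0)=O(\eta^e)$ and $\beta=0$. The last assertion follows from (3.3). ∎

For example, take nine identical players with $m=l=1$. On an open set of games, differences of size $\varepsilon$ between the players' costs can create a solution at distance of order $\varepsilon^{1/3}$ from all solutions of the original game. In a generic game of that set, a common linear change of size $\varepsilon$ moves the solutions locally by only $O(\varepsilon)$.

**Remark 4.1** The agreement between the exponents for stability and for the error bound is a general fact. For any $u$ near a solution, (3.2) produces a point $(x,\tilde\mu)$ within $O(\|\Phi(u)\|)$ of $u$. This point belongs to $\bar U(\sigma)$ for some $\sigma=O(\|\Phi(u)\|)$ with $\beta=\tilde s-s(x)$. Hence the estimate in Corollary 4.1(a), for all canonical perturbations and some $\gamma\le1$, implies (1.3) with the same $\gamma$.

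This argument uses neither the symmetry nor the linearity of the shared inequality constraints. Thus upper Lipschitz stability does imply the error bound for GNEP KKT systems, contrary to the conjecture stated before [13, Corollary 3.1]. By Theorem 3.2 and Corollary 4.1(b), the implication fails if only symmetric perturbations are tested.

We close with the consequences for Newton-type methods. The rank condition gives an error bound on every branch of the KKT system. This is the assumption under which the LP-Newton and constrained Levenberg–Marquardt methods converge locally quadratically; see [13, Theorem 4.1] and [10]. By Theorem 3.1(a), these results apply at every solution of a generic symmetric game with at most three players. For any $N$, they generically apply at the solutions that are symmetric, have two distinct strategies, or have pairwise distinct strategies.

For $N\ge4$ this theory cannot be extended to all solutions of generic symmetric games. Suppose that a method satisfied

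$$
\|u^{k+1}-u^k\|\le C\|\Phi(u^k)\|,\qquad\|\Phi(u^{k+1})\|\le\tfrac12\|\Phi(u^k)\|
$$

for all $k$ and all starting points near the solution $\bar u$ of Theorem 3.2, with a fixed constant $C$. Started at $u(\eta)$, it would converge to a solution at distance $O(\eta^e)$ from its starting point. This contradicts (3.3).
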